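# THE INSTABILITY OF PERSISTENT GAUSSIAN SUNSPOTS UNDER LEARNING

Claude

*Autonomous unpublished manuscript*

We study adaptive learning in smooth, bounded, purely forward-looking economies of any dimension. Agents forecast with state-by-state sample means. The states approximate a nondegenerate Gaussian autoregression sufficiently closely, given bounds on the model and its derivatives. If every autoregressive root $\mu$ satisfies $\operatorname{Re}(1/\mu)>1$, which for an AR(1) means positive autocorrelation, then every stationary sunspot equilibrium is unstable, and learning converges to one with probability zero. If the same variable affects fundamentals, the volatility of any limiting forecast is at most a constant times its direct effect. In scalar models with autocorrelation $\rho>0$, any constant above $\rho/(1-\rho)$ will do; if such a model is analytic, learning with a finely discretized sunspot converges to a steady state with probability one. Without the condition on the roots, a suitable second sunspot still destabilizes every sunspot equilibrium.

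KEYWORDS: Sunspots, learning, expectational stability, excess volatility, stochastic approximation.

WOODFORD (1990) SHOWED that a sunspot equilibrium need not presuppose any agreement that sunspots matter. Agents who merely keep separate records for different sunspot states can be led there by their own experience. This is a principal reason for taking seriously theories of the business cycle in which expectations are an independent source of shocks.

Business cycles, however, are persistent, while Woodford's condition for almost sure convergence to a two-state sunspot equilibrium requires a negatively autocorrelated sunspot. Later work gives a divided answer about persistent ones. Near a single steady state of a scalar model, learnable sunspots have been found under strong negative feedback (Evans and Honkapohja (2003), Evans and McGough (2020)). The sunspot equilibria of standard real business cycle models are unstable, a finding known as the "stability puzzle" (Evans and McGough (2005), Duffy and Xiao (2007)). Yet large, persistent swings between optimism and pessimism, driven by a two-state chain, can be learned (Howitt and McAfee (1992), Evans and Honkapohja (1994), Evans, Honkapohja, and Romer (1998)). One might conclude that the negative results reflect linearization, and that a suitable nonlinear model would overturn them.

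We show that none does, within the class of smooth forward-looking models, if the sunspot is a persistent Gaussian autoregression and agents watch it closely enough. The result covers all stationary sunspot equilibria, of any amplitude, and requires no monotonicity, complementarity, or uniqueness of the steady state. It is a special case of a volatility bound: in any equilibrium that can be learned, a persistent shock of this kind with a small direct effect has a small total effect. We also address two questions that Woodford leaves open. For finely discretized reversible autoregressions, we give conditions under which learning converges with any number of states. And for sunspots close to a Gaussian autoregression, we confirm the thesis of Evans (1989) that sunspot equilibria are not "strongly stable."

The mechanism is simple. Let the sunspot have autocorrelation $\rho\in(0,1)$, and suppose that in equilibrium agents turn optimistic when it crosses zero. If through sampling error they turn at $c$ instead, the best forecast of next period's outcome turns at $c/\rho$. Experience therefore magnifies the error, by a factor that does not depend on the economy.

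In the linear model $z_t=\theta E_tz_{t+1}$, where the sunspot must have $\rho=1/\theta$, this is the familiar instability of the intercept when $\theta>1$. Differentiating a nonlinear equation to find an unstable direction is the method of Casten and Holland (1978) and Matano (1979) for reaction-diffusion equations; see Cesaroni, Novaga, and Valdinoci (2014) for a related use in the Gaussian setting. Frankel and Pauzner (2000) use a translation argument to select an equilibrium, and Steiner and Stewart (2008) obtain selection through learning from similar states. Both rely on complementarities and dominance regions, which are absent here.

Section 1 describes the economies and their equilibria, and Section 2 the learning rule. Section 3 contains the main results. Section 4 varies what agents observe, and Section 5 concludes.

## 1. EQUILIBRIA DRIVEN BY AN AUTOREGRESSION

In period $t$ agents hold a common forecast $z^e_{t+1}$ of a vector $z_{t+1}\in\mathbb R^p$. Optimization and market clearing then determine

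$$z_t=f(z^e_{t+1},s_t)+\eta_t,\tag{1.1}$$

where $s_t\in\mathbb R^d$ is exogenous and $\eta_t$ is noise. In the model of Azariadis (1981) used by Woodford, for example, the variable to be forecast is $nu'(n)$, and labor supply solves $n_tv'(n_t)=z^e_{t+1}$. We write $y$ for the first argument of $f$, and $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix.

**ASSUMPTION (A.1):** $f$ is $C^1$. For some constant $\Lambda$, $|f|\le\Lambda$, $|D_yf|\le\Lambda$, and $D_yf$ is Lipschitz in $(y,s)$ with constant $\Lambda$. The number $\beta(f)=\sup|D_sf|$ is finite.

**ASSUMPTION (A.2):** The $\eta_t$ are i.i.d., bounded, and independent of all other exogenous variables. They have mean zero and a density on $\mathbb R^p$.

**ASSUMPTION (A.3):** $s_{t+1}=As_t+\varepsilon_{t+1}$ is stationary, $A$ is nonsingular, and the innovations are i.i.d. $N(0,\Omega)$ with $\Omega$ nonsingular. Units are chosen so that $s_t$ has distribution $\gamma=N(0,I)$.

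The number $\beta(f)$ measures the direct effect of $s_t$, which is a *sunspot* when $\beta(f)=0$. A $C^2$ sunspot model whose forecasts are confined to a compact set can be made to satisfy (A.1) by altering $f$ outside that set. The noise may be arbitrarily small. Like Woodford's taste shock, it keeps the economy from resting at an unstable equilibrium by accident.

The eigenvalues of $A$, which we call the *roots*, lie inside the unit circle. We call the autoregression *persistent* if

$$\operatorname{Re}(1/\mu)>1\quad\text{for every root }\mu.\tag{1.2}$$

A root $re^{i\varphi}$ satisfies (1.2) when $\cos\varphi>r$. Every positive real root does so, as does a complex root of modulus 0.9 whose cycle lasts at least 14 periods.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\gamma)$, for functions with scalar, vector, or matrix values. Put $\operatorname{sd}(\phi)=\|\phi-E\phi\|$ and

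$$P\phi(s)=E\,\phi(As+\varepsilon).$$

We need the following standard facts.

**LEMMA 1:** (i) If $\phi$ is $C^1$ and $D\phi$ grows at most polynomially, then $\operatorname{sd}(\phi)\le\|D\phi\|$ and $DP\phi=(PD\phi)A$.

(ii) If $\phi$ is bounded and measurable, then $P\phi$ is smooth with bounded derivative, and $\|DP\phi\|\le c\operatorname{sd}(\phi)$, where $c$ depends only on $A$.

(iii) $P$ is a compact operator of norm one on $L^2(\gamma)$, and $\operatorname{sd}(P^n\phi)\le c|A^{n-1}|\operatorname{sd}(\phi)$ for $n\ge1$.

PROOF: If $\phi_\alpha$ are the coefficients of $\phi$ in the orthonormal Hermite basis, then $\|D\phi\|^2=\sum_\alpha\deg(\alpha)|\phi_\alpha|^2$. This gives the inequality in (i). The identity follows by differentiating under the expectation.

Differentiating the Gaussian density instead gives $DP\phi(s)=E[\phi(As+\varepsilon)\varepsilon']\Omega^{-1}A$. Hence $|DP\phi|^2\le c^2P|\phi|^2$ by the Cauchy-Schwarz inequality. Apply this to $\phi-E\phi$ and integrate to obtain (ii).

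Jensen's inequality gives $\|P\|=1$. By the Hermite formula, a set on which $\|\phi\|$ and $\|D\phi\|$ are bounded is relatively compact. Since bounded functions are dense, (ii) implies that $P$ is compact. The last inequality follows from $DP^n\phi=(P^{n-1}DP\phi)A^{n-1}$ and density. *Q.E.D.*

If $M$ is a bounded measurable function with values in the $p\times p$ matrices, $PM$ denotes the compact operator $\xi\mapsto P[M\xi]$.

**LEMMA 2:** Suppose a nonzero $p\times d$ matrix function $w\in L^2(\gamma)$ satisfies $w=P[Mw]A$. Then $PM$ has the eigenvalue $1/\mu$ for some root $\mu$.

PROOF: For each $v\in\mathbb C^d$ we have $PM(wv)=wA^{-1}v$. If $\chi$ is the characteristic polynomial of $A^{-1}$, then $\chi(PM)wv=w\chi(A^{-1})v=0$. Since $wv\neq0$ for some $v$, one of the factors $PM-\mu^{-1}I$ of $\chi(PM)$ is not injective. *Q.E.D.*

When $\beta(f)=0$, a stationary rational expectations equilibrium is a forecast rule $y(s)$ with $y=Pf(y)$. The derivative of the map from perceived to actual rules is $PM$, with $M=Df(y)$. By Lemma 1, $Dy=P[M\,Dy]A$. Thus at every nonconstant equilibrium this derivative has the reciprocal of a root as an eigenvalue.

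To turn this observation into a theorem about learning, we follow Woodford in supposing that agents distinguish finitely many states $j_t\in\{1,\dots,m\}$.

**ASSUMPTION (A.4):** There are probabilities $q_j>0$, a stochastic matrix $(\pi_{jk})$, and $\kappa>0$ such that, with probability one, the number of dates $u\le t$ with $(j_{u-1},j_u)=(j,k)$ is $tq_j\pi_{jk}+O(t^{1-\kappa})$. The states are identified with the cells $C_1,\dots,C_m$ of a Borel partition of $\mathbb R^d$ with $\gamma(C_j)=q_j$.

In state $k$ the exogenous variable takes the value $\bar s(k)=E[s\mid C_k]$, and we write $f_k(y)=f(y,\bar s(k))$. Vectors indexed by states are identified with step functions on $\mathbb R^d$. Define

$$\Pi\phi=\sum_j1_{C_j}\sum_k\pi_{jk}E[\phi\mid C_k].$$

The state process is *$\delta$-close* to the autoregression if $\|\Pi-P\|\le\delta$ in operator norm.

The leading case is a *discretization*, in which $\pi_{jk}=\Pr(s_{t+1}\in C_k\mid s_t\in C_j)$. Here $j_t$ may be a Markov chain with these transition probabilities, much as in Tauchen (1986), or it may be the cell containing $s_t$.[^1] For a discretization $\Pi=\mathcal EP\mathcal E$, where $\mathcal E$ is the orthogonal projection on step functions. Along partitions in which cells of vanishing diameter carry probability tending to one, $\mathcal E\to I$ strongly. Since $P$ is compact, $\|\Pi-P\|\to0$. Every sufficiently fine discretization is therefore $\delta$-close.

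An *equilibrium* is a vector $y=(y(1),\dots,y(m))$ at which

$$g_j(y)\equiv\sum_k\pi_{jk}f_k(y(k))-y(j)=0\qquad(j=1,\dots,m).\tag{1.3}$$

If $j_t$ is Markov, this is an exact stationary rational expectations equilibrium. If $j_t$ is the cell containing $s_t$, forecasts are correct conditional on that cell. When $\beta(f)=0$, a constant equilibrium is a *steady state*, and any other is a *sunspot equilibrium*.

[^1]: In both cases the transition indicators have geometrically decaying covariances; in the second case use Lemma 1(iii). The counts therefore have variance $O(t)$. Chebyshev's inequality and the Borel-Cantelli lemma along the dates $t=n^2$ give (A.4) with $\kappa=1/5$.

## 2. LEARNING FROM SAMPLE MEANS

Agents enter period $t$ with an estimate $y_t(j)$ of the mean outcome following each state $j$. They use the forecast $y_t(j_t)$, so that $z_t=f_{j_t}(y_t(j_t))+\eta_t$. They then add $z_t$ to their record for state $j_{t-1}$:

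$$y_{t+1}(j)=y_t(j)+\frac{1\{j_{t-1}=j\}}{N_t(j)}\,[z_t-y_t(j)],\tag{2.1}$$

where $N_t(j)=1+\#\{1\le u\le t:j_{u-1}=j\}$. The initial estimates $y_1$ are arbitrary constants. Each estimate is an average of its initial value and bounded observations, so $y_t$ is bounded.

This is the Robbins-Monro estimator of a conditional mean. Its associated differential equation is $\dot y=g(y)$, which defines expectational stability for these models. On step functions,

$$I+Dg(y)=\Pi M,\qquad M=D_yf(y,\bar s).\tag{2.2}$$

An equilibrium is *unstable* if $Dg$ has an eigenvalue with positive real part there, and *stable* if all eigenvalues have negative real part.

Two lemmas connect the differential equation with (2.1). Results of the first kind are due to Ljung (1977), Pemantle (1990), and Brandière and Duflo (1996); for the second, see Tadić (2015). We prove both in the Appendix, because our equilibria need not be isolated and our states need not be Markov.

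**LEMMA 3:** With probability one, if $y_t$ converges, its limit is an equilibrium that is not unstable.

**LEMMA 4:** Suppose there is a real-analytic function $\Phi$ on $\mathbb R^{mp}$ such that, on each compact set, $D\Phi\cdot g\le-c|g|^2$ and $|D\Phi|\le C|g|$ for some $c,C>0$. Then $y_t$ converges with probability one.

## 3. INSTABILITY AND CONVERGENCE RESULTS

Assumptions (A.1)–(A.4) are maintained throughout this section. Our main result is the following.

**THEOREM 1:** Let the autoregression be persistent. For every $p$ and $\Lambda$ there exist $\delta>0$ and $K<\infty$ such that, for every economy with these $p$ and $\Lambda$ and every $\delta$-close state process, each equilibrium with $\operatorname{sd}(y)>K\beta(f)$ is unstable. Hence, with probability one, if learning converges then its limit satisfies

$$\operatorname{sd}(y)\le K\beta(f).\tag{3.1}$$

In particular, if $\beta(f)=0$, every sunspot equilibrium is unstable, and the probability that learning converges to a sunspot equilibrium is zero.

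Finite-state equilibria can be neither translated nor differentiated. Moreover, their amplitude may vanish as $\delta\to0$, so it is not enough to pass to a limiting equilibrium. The next lemma deals with both difficulties.

We use a standard fact about spectra (Kato (1966, Section IV.3)). If compact operators $L_n$ converge in norm to $L$, their spectra eventually lie in any given neighborhood of the spectrum of $L$, and each nonzero eigenvalue of $L$ is a limit of eigenvalues of $L_n$.

**LEMMA 5:** Let $f_n$ be economies with the same $p$ and $\Lambda$. Let $y_n$ be an equilibrium of $f_n$ for a $\delta_n$-close state process, where $\delta_n\to0$. Suppose that $\sigma_n=\operatorname{sd}(y_n)>0$ and $\limsup\beta(f_n)/\sigma_n\le\bar b<\infty$. Then there are a bounded measurable $M$ and $p\times d$ matrix functions $w,b\in L^2(\gamma)$ with

$$w=P[Mw+b]A,\qquad\|w\|\ge1,\qquad\|b\|\le\bar b.\tag{3.2}$$

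Along a subsequence, every nonzero eigenvalue of $PM$ is a limit of eigenvalues of $I+Dg_n(y_n)$. If each $D_yf_n$ is symmetric, so is $M$.

PROOF: We first smooth the equilibria. Since $Ps=As$, the step function $A^{-1}\Pi_ns$ converges to $s$ in $L^2(\gamma)$. The step function nearest to $s$ is $\bar s_n$, so $\|\bar s_n-s\|\to0$.

Let $\phi_n=f_n(y_n,\bar s_n)$, so that $y_n=\Pi_n\phi_n$. Comparison with the constant $f_n(Ey_n,0)$ gives

$$\operatorname{sd}(\phi_n)\le\Lambda\sigma_n+\sqrt d\,\beta(f_n)=O(\sigma_n).$$

Put $u_n=P\phi_n$. Since $\Pi_n-P$ annihilates constants,

$$\|y_n-u_n\|\le\delta_n\operatorname{sd}(\phi_n)=o(\sigma_n).\tag{3.3}$$

The function $\psi_n(s)=f_n(u_n(s),s)$ is $C^1$ with bounded derivative, and

$$\|\phi_n-\psi_n\|\le\Lambda\|y_n-u_n\|+\beta(f_n)\|\bar s_n-s\|=o(\sigma_n).$$

Next we differentiate $u_n=P\psi_n+P(\phi_n-\psi_n)$, using Lemma 1(i) for the first term and Lemma 1(ii) for the second. With

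$$w_n=Du_n/\sigma_n,\qquad\tilde M_n=D_yf_n(u_n,s),\qquad b_n=D_sf_n(u_n,s)/\sigma_n,$$

we obtain

$$w_n=P[\tilde M_nw_n+b_n]A+o(1)\quad\text{in }L^2(\gamma).\tag{3.4}$$

By Lemma 1(ii), $\|w_n\|$ is bounded. By Lemma 1(i) and (3.3), $\|w_n\|\ge\operatorname{sd}(u_n)/\sigma_n\to1$.

Now pass to a subsequence. Compactness of $P$ and (3.4) allow us to assume that $u_n\to u$ and $w_n\to w$ in norm, and that $b_n\to b$ weakly. Since $\sigma_n\le\Lambda$, (3.3) gives $y_n\to u$. We may also assume that $u_n$, $y_n$, and $\bar s_n$ converge almost everywhere. By the Arzelà-Ascoli theorem we may assume that $D_yf_n$ converges locally uniformly to a continuous function $H$. Then $\tilde M_n$ and $M_n=D_yf_n(y_n,\bar s_n)$ both converge boundedly and almost everywhere to $M=H(u,s)$. Taking limits in (3.4) gives (3.2).

Finally,

$$\Pi_nM_n-PM=(\Pi_n-P)M_n+P(M_n-M).$$

The first term tends to zero in norm. The adjoint of the second is $(M_n-M)'P^*$. This also tends to zero in norm, because $P^*$ is compact and multiplication by $(M_n-M)'$ tends to zero strongly. So every nonzero eigenvalue of $PM$ is a limit of eigenvalues of $\Pi_nM_n$. An eigenfunction of $\Pi_nM_n$ with nonzero eigenvalue is a step function, and (2.2) completes the proof. *Q.E.D.*

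PROOF OF THEOREM 1: If the first assertion fails, then for each $n$ there are an economy $f_n$, a $(1/n)$-close process, and an equilibrium that is not unstable and has $\sigma_n>n\beta(f_n)$. Lemma 5 applies with $\bar b=0$. By Lemma 2, $PM$ has an eigenvalue $1/\mu$, whose real part exceeds one by (1.2). The equilibria in the subsequence are therefore eventually unstable, a contradiction. The remaining assertions follow from Lemma 3. *Q.E.D.*

Woodford (1990, Section 4) observes that a small fundamental shock can serve as a sunspot, so that agents may learn to respond to it out of all proportion. Inequality (3.1) excludes this for the shocks considered here. In an important case the constant does not depend on the economy at all.

**THEOREM 2:** Let $A$ be symmetric and positive definite, with largest root $\rho$. Consider only economies in which $D_yf$ is symmetric, as it always is when $p=1$. Then Theorem 1 holds for every $K>\rho/(1-\rho)$, with $\delta$ depending also on $K$.

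PROOF: Otherwise Lemma 5 applies, with $\bar b=1/K$, to a sequence of equilibria that are not unstable. It yields (3.2) with $M$ symmetric and with no eigenvalue of $PM$ having real part above one.

Let $R$ be the transition operator of the autoregression with matrix $A^{1/2}$ and stationary distribution $\gamma$. It is a compact self-adjoint contraction, and $R^2=P$. The compact self-adjoint operator $RMR$ has the same nonzero eigenvalues as $PM$. Hence $\langle v,RMRv\rangle\le\|v\|^2$ for all $v$.

Let $e_i$ be an orthonormal basis of eigenvectors of $A$, with roots $\rho_i$. Put $w_i=we_i$, $b_i=be_i$, and $v_i=\rho_iR[Mw_i+b_i]$. By (3.2), $w_i=Rv_i$, so

$$\|v_i\|^2=\rho_i\langle v_i,RMRv_i\rangle+\rho_i\langle v_i,Rb_i\rangle\le\rho_i\|v_i\|^2+\rho_i\|v_i\|\,\|b_i\|.$$

Thus $\|w_i\|\le\|v_i\|\le\|b_i\|\,\rho/(1-\rho)$. Squaring and summing over $i$ gives $1\le\|w\|\le\rho/[(1-\rho)K]<1$, a contradiction. *Q.E.D.*

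Since $\rho/(1-\rho)=\rho+\rho^2+\cdots$, a forecast that can be learned is essentially no more volatile than the undiscounted sum of the shock's largest possible direct effects. This resembles the variance bounds of Shiller (1981), but it is implied by stability under learning and assumes no present value relation.

The constant cannot be lowered. Take $p=d=1$ and $f(y,s)=\chi(\theta y+\beta s)$, where $0<\theta<1$ and $\chi$ is smooth, constant outside a bounded interval, equal to the identity near zero, and satisfies $|\chi'|\le1$. For any state process and small enough $\beta$, the vector $\beta(I-\theta\Pi)^{-1}\Pi s$ is a stable equilibrium. As $\delta\to0$, its standard deviation divided by $\beta$ tends to $\rho/(1-\theta\rho)$, and $\theta$ may be arbitrarily close to one.

Theorem 1 does not assert that learning converges. When $A$ is symmetric, so that the autoregression is reversible, we can say where it goes.

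**THEOREM 3:** Let $A$ be symmetric, let the state process be a discretization, and let $f$ be real-analytic in $y$.

(a) Suppose all roots are positive and $D_yf$ is symmetric. Then learning converges with probability one. If also $\beta(f)=0$ and the discretization is $\delta$-close, with $\delta$ as in Theorem 1, the limit is almost surely a steady state at which no eigenvalue of $Df$ exceeds one.

(b) Suppose there is a negative root $\mu$. Let $p=1$, $\beta(f)=0$, and $f'<0$ everywhere, with $\mu f'(y^*)>1$ at the unique steady state $y^*$. Then, for every sufficiently close discretization, learning converges with probability one to a sunspot equilibrium.

PROOF: The operator $\Pi=\mathcal EP\mathcal E$ is self-adjoint. We take gradients with respect to the $L^2(\gamma)$ inner product on step functions.

(a) In coordinates that diagonalize $A$, the Hermite polynomials are eigenfunctions of $P$ with positive eigenvalues. So $\Pi$ is positive definite on step functions. By symmetry, each $f_k$ is the gradient of an analytic function $F_k$. The function

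$$\Phi(y)=\tfrac12\langle y,\Pi^{-1}y\rangle-\sum_kq_kF_k(y(k))$$

has gradient $-\Pi^{-1}g(y)$, so Lemma 4 gives convergence. When $\beta(f)=0$, Theorem 1 implies that the limit is a steady state $y^*$. Constant perturbations show that each eigenvalue of $Df(y^*)$ is an eigenvalue of $I+Dg(y^*)$. By Lemma 3, none exceeds one.

(b) The function

$$\Phi(y)=\tfrac12\langle f(y),\Pi f(y)\rangle-\sum_kq_k\int_0^{y(k)}uf'(u)\,du,$$

of the kind introduced by Cohen and Grossberg (1983), has gradient $f'(y)g(y)$. Since $f'<0$, Lemma 4 again gives convergence. Each root is an eigenvalue of $P$, with a linear eigenfunction, so $\Pi$ has an eigenvalue near $\mu$ when $\delta$ is small. Then $I+Dg(y^*)=f'(y^*)\Pi$ has an eigenvalue above one. By Lemma 3 the limit is almost surely an equilibrium other than $y^*$. *Q.E.D.*

The economy $f(y)=-a\tanh y$ with $a>1/|\mu|$ satisfies (b). Theorems 1 and 3 therefore give an exact criterion. *For a reversible Gaussian sunspot, there is an economy in which agents learn to believe in it at all sufficiently fine discretizations if and only if it has a negative root.* Part (b) is a counterpart, for any number of states, of Woodford's Proposition 4. Part (a) supports the view of Lucas (1986) that learning leads to a steady state.

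Condition (1.2) is also the right one for complex roots.

**PROPOSITION 1:** Suppose that a root $\mu$ of largest modulus has $\operatorname{Re}(1/\mu)<1$. Then there exist $\Lambda$ and $\delta>0$ such that, for each $\delta$-close state process, some economy with this $\Lambda$, $p=2$, and $\beta(f)=0$ has a stable sunspot equilibrium.

PROOF: By Lemma 1(iii), every point $\nu\ne1$ of the spectrum of $P$ has $|\nu|\le|\mu|$. Hence $\operatorname{Re}(\nu/\mu)<1$ throughout the spectrum, except at the isolated eigenvalue $\mu$. For small $\delta$, the operator $\Pi$ has eigenvalues in a small disc around $\mu$. Let $\hat\mu$ have the largest modulus among these. By the spectral fact above, $\operatorname{Re}(\nu/\hat\mu)\le1$ for every eigenvalue $\nu$ of $\Pi$.

Let $y$ be a complex eigenvector for $\hat\mu$, scaled so that $|y(j)|\le1/2$ for all $j$. It is nonconstant because $\hat\mu\ne1$. Identify $\mathbb C$ with $\mathbb R^2$, and fix a smooth compactly supported $\chi$ equal to one on the unit disc. Choose a smooth compactly supported map $h$ that vanishes at each $y(j)$ and has derivative $I$ there. Put

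$$f(z)=\hat\mu^{-1}[\chi(z)z-\alpha h(z)].$$

For small $\alpha>0$, (A.1) holds with a $\Lambda$ independent of the state process. The vector $y$ is an equilibrium. The eigenvalues of $I+Dg(y)$ are the numbers $(1-\alpha)\nu/\hat\mu$ and their conjugates, all with real part below one. *Q.E.D.*

Nor can closeness be dropped. Let $d=1$, $A=\rho>0$, and $f(y)=a\tanh y$. Suppose agents record only the sign of the sunspot, and put $\nu=2\pi_{11}-1>0$. For large $a$ there is an equilibrium with values $\pm\bar y$, where $\bar y=\nu a\tanh\bar y>0$. It is stable, since $f'(\bar y)\to0$ as $a\to\infty$. This is the familiar learnable alternation of optimism and pessimism. But if agents in the same economy record the same sunspot finely enough, Theorem 3(a) shows that they stop believing in it with probability one.

## 4. OTHER ASSUMPTIONS ABOUT WHAT AGENTS OBSERVE

Adapting a notion of Evans (1989), Woodford calls an equilibrium *strongly stable* if it remains stable whenever agents also sort their data by an independent finite Markov chain. He asks whether a sunspot equilibrium can have this property. Two-state equilibria can, as Evans and Honkapohja (1994) showed. Near a Gaussian autoregression none can, whether or not the autoregression is persistent.

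**THEOREM 4:** Assume (A.1)–(A.4) and $\beta(f)=0$. There is a finite Markov chain, with positive transition probabilities depending only on $A$, with the following property. For every $p$ and $\Lambda$ there is $\delta>0$ such that every sunspot equilibrium of a $\delta$-close state process is unstable when agents also condition on an independent copy of this chain.

PROOF: Choose $\bar\rho<1$ larger than the modulus of every root. For small $\delta$, the matrix $I+Dg$ at any sunspot equilibrium has an eigenvalue $\lambda$ with $|\lambda|>1/\bar\rho$. Otherwise Lemma 5, with $\bar b=0$, and Lemma 2 would give a contradiction as in Theorem 1.

Choose $n$ and $\alpha>0$ with $(1-\alpha)\cos(\pi/n)>\bar\rho$. Let the chain advance one step around a cycle of $n$ states with probability $1-\alpha$, and otherwise be redrawn uniformly. Its transition matrix $Q$ has eigenvalues $1$ and $(1-\alpha)e^{2\pi il/n}$, $l=1,\dots,n-1$. When agents condition on both variables, $I+Dg$ is replaced by $Q\otimes(I+Dg)$. The product of $\lambda$ with some eigenvalue of $Q$ has argument at most $\pi/n$ in absolute value. Its real part is at least $(1-\alpha)\cos(\pi/n)|\lambda|>1$. *Q.E.D.*

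Agents might instead regress $z_{t+1}$ on $1,s_t,\dots,s_t^n$. Expectational stability is then defined by $\dot y=\mathcal E_nPf(y)-y$, where $\mathcal E_n$ is the projection on polynomials of degree at most $n$. For $n=1$ the nonconstant rest points are near-rational sunspot equilibria in the sense of Evans and McGough (2020). In the scalar case no fineness is needed.

**PROPOSITION 2:** Assume (A.1) and (A.3), with $p=d=1$, $A=\rho>0$, and $\beta(f)=0$. For every $n\ge1$, the linearization of $\dot y=\mathcal E_nPf(y)-y$ at any nonconstant rest point has a real eigenvalue of at least $1/\rho-1$.

PROOF: Let $R$ be as in the proof of Theorem 2. Hermite expansion shows that $R$ commutes with each $\mathcal E_n$, that it is invertible on polynomials, and that $D\mathcal E_n=\mathcal E_{n-1}D$. With $M=f'(y)$, differentiation gives $y'=\rho\,\mathcal E_{n-1}P[My']$. So $v=R^{-1}y'\neq0$ satisfies $v=\rho\,\mathcal E_{n-1}RMRv$, and $\langle v,RMRv\rangle=\|v\|^2/\rho$. On polynomials of degree at most $n$, the operator $\mathcal E_nPM$ is similar to the self-adjoint operator $\mathcal E_nRMR$. Its largest eigenvalue is therefore at least $1/\rho$. *Q.E.D.*

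Woodford's agents estimate their best action rather than a mean. In the variable $y=nv'(n)$, his differential equation is ours with each coordinate multiplied by a positive gain. At an equilibrium, its Jacobian is $\Gamma Dg$ for a positive diagonal matrix $\Gamma$. Such gains do not restore stability.

**PROPOSITION 3:** Let $p=1$, let $A$ be symmetric and positive definite, and let the state process be a discretization. At an unstable equilibrium, $\Gamma Dg$ has a positive real eigenvalue for every positive diagonal $\Gamma$.

PROOF: Consider the largest eigenvalue of the self-adjoint operator $\Pi^{1/2}M(I+\lambda\Gamma^{-1})^{-1}\Pi^{1/2}$ on step functions. It exceeds one at $\lambda=0$ and tends to zero as $\lambda\to\infty$, so it equals one at some $\lambda>0$. Then $\Pi M\xi=(I+\lambda\Gamma^{-1})\xi$ for some $\xi\neq0$. That is, $\Gamma Dg\,\xi=\lambda\xi$. *Q.E.D.*

Large fundamental shocks do not rescue a persistent sunspot either, if agents observe them. Suppose the economy is $f(y,\omega_t)$, where $\omega_t$ and the sunspot $j_t$ are independent finite Markov chains with positive transition probabilities, and agents sort their data by both. Stack the forecasts for the different values of $\omega$ into a vector $Y$. The differential equation is then that of the sunspot economy

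$$F(Y)_\omega=\sum_{\omega'}\Pr(\omega'\mid\omega)f(Y_{\omega'},\omega'),$$

to which the instability assertion of Theorem 1 applies. The proof of Lemma 3 applies unchanged to the state $(\omega_t,j_t)$. So for small $\delta$ there is probability zero of converging to forecasts that depend on the sunspot. Hidden fundamentals are a different matter; see Branch, McGough, and Zhu (2022).

Finally, consider predetermined variables such as capital. Let $k_t$ be the fundamental state at the end of period $t$, and suppose agents forecast on the basis of $k_t$ and a sunspot $s_t$ that is independent of fundamental shocks. A forecast rule now assigns to each $s$ a *function* $y(s)$ of $k$. Let $F(\phi)(k)$ be the expected value of $z_{t+1}$, given $k_t=k$, when agents in period $t+1$ forecast with the function $\phi$. The sunspot matters only by selecting $\phi$. The map from perceived to actual rules is therefore

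$$\mathcal Ty(s)=E\,F\big(y(As+\varepsilon)\big).$$

**PROPOSITION 4:** Let $A$ be nonsingular and let $\varepsilon$ have any distribution. Suppose $y=\mathcal Ty$ on $\mathbb R^d$, and put $y^c(s)=y(s+c)$. Then $\mathcal Ty^c=y^{A^{-1}c}$ for all $c$. Suppose also that, in some normed space of rules, $\mathcal T$ is Fréchet differentiable at $y$ and $c\mapsto y^c$ has a nonzero derivative at zero. Then $D\mathcal T(y)$ has the eigenvalue $1/\mu$ for some root $\mu$. Under (1.2), $y$ is expectationally unstable.

PROOF: We have $\mathcal Ty^c(s)=EF(y(A(s+A^{-1}c)+\varepsilon))=y(s+A^{-1}c)$. If $w$ is the derivative of $c\mapsto y^c$ at zero, the chain rule gives $D\mathcal T(y)w=wA^{-1}$. Now argue as in Lemma 2. *Q.E.D.*

This proposition concerns expectational stability only. We have not proved the corresponding statement about real-time learning with capital.

## 5. CONCLUSION

For sunspots close to a Gaussian autoregression, whether belief in them can be learned depends first on their serial correlation. A reversible sunspot with a negative root can be learned in economies with strong negative feedback, as Woodford's example suggests. A persistent sunspot, watched closely enough, cannot be learned in any economy of our class. For a persistent fundamental shock, the same force limits the response that learning can sustain.

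The limits of the argument indicate where a theory of persistent, learned animal spirits must look. The required closeness depends on the steepness of the economy, and our proof does not compute it. Sunspots that really jump between a few regimes are not excluded, and neither are agents who keep to coarse categories or who cannot observe the relevant state. Outside the cases of Theorem 3, beliefs might also fail to converge at all.

## APPENDIX

We condition throughout on a realization of the state process for which (A.4) holds. By (A.2), this leaves the distribution of the noise unchanged. We may take $\kappa<1/2$. Constants may depend on the realization unless we call them nonrandom.

Put $a_t(j,k)=t\,1\{j_{t-1}=j,\ j_t=k\}/N_t(j)$. Then (2.1) reads

$$y_{t+1}=y_t+t^{-1}[G_t(y_t)+\zeta_t],\tag{a.1}$$

where

$$G_t(y)(j)=\sum_ka_t(j,k)[f_k(y(k))-y(j)],\qquad\zeta_t(j)=\sum_ka_t(j,k)\,\eta_t.$$

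Replacing $a_t(j,k)$ by $\pi_{jk}$ turns $G_t$ into $g$. By (A.4), $t/N_t(j)=1/q_j+O(t^{-\kappa})$. Hence $a_t(j,k)\le2/q_j$ for large $t$, and

$$\sum_{u\le t}[a_u(j,k)-\pi_{jk}]=O(t^{1-\kappa}).$$

The $\zeta_t$ are independent, uniformly bounded, and have mean zero. By Kolmogorov's convergence criterion and Kronecker's lemma, $\sum_{u\le t}\zeta_u=O(t^{1-\kappa})$ almost surely.

Summation by parts gives the following estimate. If $\sum_{u\le t}e_u=O(t^{1-\kappa})$, and if $h_u=O(1)$ and $h_{u+1}-h_u=O(1/u)$ on the range of summation, then

$$\sum_{u=t}^{t'}u^{-1}e_uh_u=O(t^{-\kappa})\quad\text{uniformly in }t'.\tag{a.2}$$

Since $y_t$ is bounded and $y_{t+1}-y_t=O(1/t)$, estimate (a.2) shows that almost surely

$$r_t=\sum_{u\ge t}u^{-1}[G_u(y_u)-g(y_u)+\zeta_u]$$

converges and is $O(t^{-\kappa})$. Thus $x_t=y_t+r_t$ satisfies

$$x_{t+1}=x_t+t^{-1}g(y_t),\qquad x_t-y_t=O(t^{-\kappa}).\tag{a.3}$$

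PROOF OF LEMMA 3: If $y_t\to y$, then $\sum t^{-1}g(y_t)$ converges by (a.3), so $g(y)=0$.

Let $y^*$ be an unstable equilibrium. We construct a nonrandom closed ball $U$ around $y^*$ such that, with probability one, $y_t$ does not eventually remain in $U$. The interiors of countably many such balls cover the set of unstable equilibria, so this proves the lemma.

*Step 1: An expanding cone.* Let $J=Dg(y^*)$ and $B=\exp(J\log2)$. Choose $\lambda>1$ below the spectral radius of $B$ and different from the modulus of every eigenvalue. There are a $B$-invariant splitting $\mathbb R^{mp}=V^+\oplus V^-$ with $V^+\neq\{0\}$, norms on the two subspaces, and $\theta>0$ such that

$$|B\xi^+|\ge(\lambda+\theta)|\xi^+|,\qquad|B\xi^-|\le(\lambda-\theta)|\xi^-|.$$

Give $\mathbb R^{mp}$ the norm $\max(|\xi^+|,|\xi^-|)$. If $\tilde B$ is within $\theta$ of $B$ in the associated operator norm, then

$$|\xi^+|\ge|\xi^-|\quad\text{implies}\quad|(\tilde B\xi)^+|\ge\lambda|\xi^+|\ge|(\tilde B\xi)^-|.\tag{a.4}$$

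*Step 2: The points from which beliefs stay in $U$ form a null set.* Let $U$ have radius $r$. Consider two solutions of (a.1), driven by the same noise, that lie in $U$ from date $T$ to date $2T$. Their difference satisfies $\xi_{t+1}=(I+J_t/t)\xi_t$, where $J_t$ is the average of $DG_t$ along the segment joining them. For large $T$, (A.1) gives $\|J_t\|\le C$, $\|DG_t(y^*)\|\le C$, and $\|J_t-DG_t(y^*)\|\le Cr$, with $C$ nonrandom. Therefore $\xi_{2T}=\tilde B\xi_T$, where $\tilde B$ is within $C'r$ of $X_{2T}$, the constant $C'$ is nonrandom, and

$$X_T=I,\qquad X_{t+1}=X_t+t^{-1}JX_t+t^{-1}[DG_t(y^*)-J]X_t.$$

On $[T,2T]$ the matrices $X_t$ are bounded and have increments $O(1/t)$. By (a.2), the partial sums of the last term are $O(T^{-\kappa})$. The discrete Gronwall inequality then gives

$$X_{2T}=\prod_{t=T}^{2T-1}(I+J/t)+O(T^{-\kappa})\longrightarrow B.$$

Fix $r$ with $C'r\le\theta/2$. Then (a.4) applies to $\tilde B$ for all large $T$.

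Fix such a $T$ and the noise $(\eta_t)_{t\ge T}$. Let $S$ be the closed set of values of $y_T$ from which (a.1) remains in $U$ forever. If two points of $S$ differed by a nonzero element of $V^+$, then by (a.4) their difference at date $2^nT$ would grow at least as fast as $\lambda^n$. This is impossible because $U$ is bounded. So $S$ meets each line parallel to a fixed nonzero vector of $V^+$ at most once. By Fubini's theorem, $S$ has Lebesgue measure zero.

*Step 3: $y_T$ has a density for large $T$.* Fix a small $\alpha>0$. By (A.4), for large $T$ each state $j$ has a date $t_j\in[(1-\alpha)T,T)$ with $j_{t_j-1}=j$. Hold all noise terms fixed except $\eta_{t_1},\dots,\eta_{t_m}$. Then $y_T$ is a $C^1$ function of these $mp$ real variables. Its derivative with respect to $\eta_{t_j}/N_{t_j}(j)$ is the $j$th block column of

$$\prod_{t_j<t<T}\big(I+DG_t(y_t)/t\big)=I+O(\alpha),$$

where the bound is uniform in the noise by (A.1). For small $\alpha$ the Jacobian is therefore everywhere nonsingular, so preimages of null sets are null. Since the noise has a density, so does $y_T$.

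The vector $y_T$ is independent of $(\eta_t)_{t\ge T}$. Steps 2 and 3 thus imply that $\Pr(y_t\in U\text{ for all }t\ge T)=0$ for every large $T$, as required. *Q.E.D.*

PROOF OF LEMMA 4: Fix a realization for which (a.3) holds. Interpolate $x_t$ linearly between the times $\tau_t=\sum_{u<t}1/u$. The resulting path $x(\tau)$ is bounded. Since $g$ is Lipschitz and $\tau_t=\log t+O(1)$, it satisfies $\dot x=g(x)+O(e^{-\kappa\tau})$ almost everywhere. The hypotheses on $\Phi$ give

$$\frac d{d\tau}\Phi(x)\le-\frac c2|g(x)|^2+C_1e^{-2\kappa\tau}.$$

Put $v=|g(x)|+e^{-\kappa\tau}$ and $W=\Phi(x)+C_2e^{-2\kappa\tau}$. For $C_2$ large, $\dot W\le-c_1v^2$ with $c_1>0$. So $W$ decreases strictly to a finite limit $W_\infty$.

Let $y^*$ be a limit point of the path, so that $\Phi(y^*)=W_\infty$. Since $\Phi$ is analytic, the inequality of Łojasiewicz (1965) gives a ball $U$ around $y^*$ and an exponent $\theta\in[1/2,1)$ with

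$$|\Phi-W_\infty|^\theta\le C_3|D\Phi|\quad\text{on }U.$$

Because $|D\Phi|\le C|g|$ and $2\theta\ge1$, it follows that $(W-W_\infty)^\theta\le C_4v$ while $x\in U$. At such times

$$-\frac d{d\tau}(W-W_\infty)^{1-\theta}\ge c_2v\ge c_3|\dot x|.$$

Any stretch of the path that starts at time $\tau$ and stays in $U$ thus has length at most $(W(\tau)-W_\infty)^{1-\theta}/c_3$, which tends to zero as $\tau\to\infty$. The path comes arbitrarily close to $y^*$ at arbitrarily late times. It therefore eventually remains in $U$ and converges to $y^*$. By (a.3), so does $y_t$. *Q.E.D.*
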